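# Error Bounds and Arcs of Solutions for Quasivariational Inequalities at the Critical Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel, Correa and Marechal proved a local error bound for a $\mu$-strongly monotone quasivariational inequality whose constraint map is Hölder of order $\alpha>2$ at a solution. We study the limit case $\alpha=2$ in terms of the ratio $\kappa=LM/\mu$, where $L$ is the Hölder constant and $M$ bounds the operator. The error bound persists for $\kappa<1$ and can fail for every $\kappa>1$. Our main results concern the set of solutions in $\mathbb R^n$ at which the Hölder condition holds with common constants. These solutions are isolated from one another if $\kappa<1/2$. If $\kappa=1/2$, there are locally at most $2^n$ of them, which is optimal within a factor four. If $n\le3$, they contain no nontrivial continuum, whatever $\kappa$ is. If $n\ge4$, the infimum of the ratios for which they can contain one is $1/2+e^{-\Theta(n)}$. The proof constructs an arc in $\mathbb R^n$ on which the squared Euclidean distance is a metric, up to a factor exponentially close to one.

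**Keywords** Gap function · Error bound · Quasivariational inequality · Hölder set-valued map · Acute set · Snowflake metric

## 1 Introduction

An error bound estimates the distance to a solution by the value of a gap function. For a variational inequality, strong monotonicity is enough to obtain one. For a quasivariational inequality, the motion of the constraint set must also be controlled.

Building on Fukushima [1], Aussel, Correa and Marechal [2, Proposition 3.2] assumed that the constraint map $S$ is locally Hölder of order $\alpha>2$ at a solution $\bar x$. They obtained uniqueness and an error bound near $\bar x$, both relative to the set $S(\bar x)$. Other uniqueness results and error bounds use different hypotheses, such as a Lipschitz condition on the projection onto $S(x)$ or differentiability of the data (see [3–5]).

The purpose of this paper is to find how far the Hölder hypothesis of [2] can be relaxed, and how many solutions can satisfy it at the limit. Elementary arguments show that the limit exponent is $\alpha=2$. The relevant quantity is then $\kappa=LM/\mu$, formed from the Hölder constant, a bound on the operator and the modulus of strong monotonicity. Among the solutions satisfying the hypothesis with the same constants, local uniqueness can be lost at $\kappa=1/2$. Our main theorem states that such solutions can fill an arc of $\mathbb R^n$ if and only if $n\ge4$, and that the threshold for this is
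$$\kappa=\tfrac12+e^{-\Theta(n)}.$$

The underlying question is how close the squared Euclidean distance can be to a metric on a connected set. It cannot be exactly a metric, by a theorem of Danzer and Grünbaum [6] (see also [7]). The closest earlier constructions known to us are those of Assouad [8], Kahane [9] and Talagrand [10]. They approximate a prescribed metric $|t-s|^\theta$, and the errors obtained in [9, 10] decay like a power of $1/n$. We design the metric together with the curve. The resulting error is exponentially small, and we show that no faster decay is possible.

Section 2 treats the error bound at $\alpha=2$. Section 3 relates solution sets to metric geometry and deals with the ratio $1/2$ and with low dimensions. The exponential threshold is established in Sect. 4.

## 2 Error Bounds at the Critical Exponent

We begin with the notation. The space $\mathbb R^n$ carries its Euclidean structure, and $B(x,r)$, $\bar B(x,r)$ are the open and closed balls. A *continuum* is a compact connected set with more than one point. An *arc* is a homeomorphic image of $[0,1]$.

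Let $T,S:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty values. A point $\bar x$ solves $QVI(T,S)$ if $\bar x\in S(\bar x)$ and, for some $\bar x^*\in T(\bar x)$,
$$\langle \bar x^*,y-\bar x\rangle\ge0,\qquad\forall y\in S(\bar x).\tag{1}$$
Throughout, $T$ is $\mu$-strongly monotone with $\mu>0$, that is, $\langle x^*-y^*,x-y\rangle\ge\mu\|x-y\|^2$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. For $\beta>0$, the gap function of [2] is
$$f_\beta(x)=\sup_{y\in S(x)}\ \inf_{x^*\in T(x)}\big\{\langle x^*,x-y\rangle-\beta\|x-y\|^2\big\}.$$
As in [2], $S$ is *locally $\alpha$-Hölder at $\bar x$*, with constants $L,r>0$, if
$$S(\bar x)\cap B(\bar x,r)\subset S(x)+\bar B\big(0,L\|x-\bar x\|^\alpha\big),\qquad\forall x\in B(\bar x,r).\tag{2}$$
This condition is one-sided and concerns a single base point. If it holds with $\alpha>2$, then it holds with $\alpha=2$ and an arbitrarily small $L$, after reducing $r$.

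The argument of [2, Proposition 3.2] still applies at $\alpha=2$.

**Proposition 2.1** *Let $\bar x$ be a solution at which (2) holds with $\alpha=2$, and let $T$ be bounded by $M$ on $B(\bar x,r)$. Then*
$$f_\beta(x)\ge\big(\mu-LM-\beta(1+Lr)^2\big)\|x-\bar x\|^2,\qquad\forall x\in S(\bar x)\cap B(\bar x,r).$$
*This is an error bound when $LM<\mu$ and $\beta$ is small enough.*

*Proof* Put $d=\|x-\bar x\|$ and choose $z\in S(x)$ with $\|z-\bar x\|\le Ld^2$. By (1) and strong monotonicity, every $x^*\in T(x)$ satisfies $\langle x^*,x-z\rangle\ge\mu d^2-MLd^2$. Moreover $\|x-z\|\le(1+Lr)d$. Take $y=z$ in the definition of $f_\beta$. □

Neither the exponent nor the constant can be improved, even if the solution is unique and an arbitrary modulus is allowed in the error bound.

*Example 2.1* Let $T$ be the identity of $\mathbb R^2$ and let $R\ge2$. For $s\in[0,1]$, set $x_s=(s,R)$ and
$$C_s=\big\{y\in[0,1]\times[R,R+1]:\langle x_s,y-x_s\rangle\ge0\big\}.$$
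The point of least norm of $C_s$ is $x_s$. Raising the second coordinate shows that $C_0\subset C_s+\bar B(0,s^2/R)$.

Let $\omega$ be any continuous function on $[0,1]$ with $0<\omega(t)\le t$ for $t>0$. Define $S(x)=C_{t-\omega(t)}$, where $t$ is the projection onto $[0,1]$ of the first coordinate of $x$. A solution must be a point $x_t$ with $t=t-\omega(t)$, so $x_0$ is the only one. At $x_0$, condition (2) holds with $\alpha=2$ and $L=1/R$, and $T$ is bounded by $M=R+1$ on $\bar B(x_0,1)$. Thus $LM/\mu=1+1/R$.

For $t\in\,]0,1]$ and $s=t-\omega(t)$, we have $x_t\in S(x_0)\cap S(x_t)$ and $\|x_t-x_0\|=t$. For every $\beta>0$,
$$0\le f_\beta(x_t)\le\sup_{y\in C_s}\big\{\langle x_s,x_s-y\rangle+t^2-s^2-(t-s)y_1\big\}\le2\omega(t).$$
Since $\omega$ and $R$ are arbitrary, no error bound follows from (2) with $\alpha=2$ and a given ratio larger than one. The same example satisfies (2) for every $\alpha<2$ with an arbitrarily small $L$, provided that $r$ is small.

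## 3 Structure of the Set of Regular Solutions

Fix $L,M>0$ and $r\in\,]0,+\infty]$. We call a solution $\bar x$ *regular* if (1) holds for some $\bar x^*\in T(\bar x)$ with $\|\bar x^*\|\le M$, and (2) holds with $\alpha=2$. One such $\bar x^*$ is fixed for each regular solution. We write $\Sigma$ for the set of regular solutions and call
$$\kappa=LM/\mu$$
the *ratio*. A subset of $\Sigma$ is *small* if its diameter $d$ satisfies $d+\mu d^2/(2M)<r$. When $r=+\infty$, every bounded subset is small.

**Lemma 3.1** *If $x_0,\dots,x_N$ belong to a small subset of $\Sigma$, then*
$$\|x_N-x_0\|^2\le2\kappa\sum_{i=1}^N\|x_i-x_{i-1}\|^2.\tag{3}$$

*Proof* Denote the sum by $\sigma$ and suppose that (3) fails. Then $L\sigma<\mu d^2/(2M)$, so $d+L\sigma<r$. Starting from $z_0=x_0$, use (2) at $x_{i-1}$ to choose $z_i\in S(x_i)$ with
$$\|z_i-z_{i-1}\|\le L\|x_i-x_{i-1}\|^2.$$
This is possible at each step because $\|z_{i-1}-x_{i-1}\|\le L\sigma+d<r$.

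Testing (1) at $x_N$ with $z_N$ gives $\langle x_N^*,x_N-x_0\rangle\le ML\sigma$. Reversing the chain gives $\langle x_0^*,x_0-x_N\rangle\le ML\sigma$. Adding these inequalities and using strong monotonicity yields (3), a contradiction. □

Given $Q\ge1$, we say that a set $E$ has *property $(P_Q)$* if there is a metric $\rho$ on $E$ such that
$$\rho(u,v)\le\|u-v\|^2\le Q\rho(u,v),\qquad\forall u,v\in E.$$
Such sets are snowflakes in the sense of [11]. Taking for $\rho$ the infimum of the sums in (3), we see that every small subset of $\Sigma$ with at least two points has property $(P_{2\kappa})$.

The converse holds at the cost of one dimension and an arbitrarily small loss in the constant. As in Whitney's example [12], the construction uses functions which vary along a set although their increments on it are of second order.

**Proposition 3.1** *Let $E\subset\mathbb R^{n-1}$ be a compact set with at least two points and with property $(P_Q)$. Let $\kappa>Q/2$ and let $T$ be the identity. There exist $S$, $L$ and $M$ with $LM=\kappa$ such that, for $r=+\infty$, the set $\Sigma$ contains a bi-Lipschitz copy of $E$. The map $S$ has nonempty compact convex values, and its Lipschitz constant for the Hausdorff distance can be taken arbitrarily small.*

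*Proof* For large $R$, set $M=R$, $L=\kappa/R$ and
$$h_u=\sqrt{R^2-\|u\|^2},\qquad x_u=(u,h_u),\qquad u\in E.$$
As $R\to\infty$, the quotients $h_u/R$ and $\|x_u-x_v\|/\|u-v\|$ tend uniformly to $1$. Since $\kappa>Q/2$, for large $R$ we have
$$Lh_u\,\rho(u,v)\ge\tfrac12\|x_u-x_v\|^2,\qquad\forall u,v\in E.\tag{4}$$
Let $\Delta=\max\rho$, let $e_n$ be the last coordinate vector, and define
$$g_v(x)=\min\Big\{\Delta,\ \min_{u\in E}\big[\rho(u,v)+\|x-x_u\|^2\big]\Big\},$$
$$S(x)=\operatorname{conv}\big\{x_v+L\tau e_n:\ v\in E,\ g_v(x)\le\tau\le\Delta\big\}.$$
The function $g_v(x)$ is continuous in $v$ and $2\sqrt\Delta$-Lipschitz in $x$. Hence $S$ has nonempty compact convex values and is $2L\sqrt\Delta$-Lipschitz. This constant tends to $0$ as $R\to\infty$.

The triangle inequality and the bound $\rho(u,u')\le\|x_u-x_{u'}\|^2$ give $g_v(x_u)=\rho(u,v)$. It follows that $x_u\in S(x_u)$ and that $g_v(x)\le g_v(x_u)+\|x-x_u\|^2$ for all $x$. The last inequality implies (2) at $x_u$, with $\alpha=2$ and $r=+\infty$. Finally, for $\tau\ge\rho(u,v)$, (4) gives
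$$\langle x_u,\,x_v+L\tau e_n-x_u\rangle=-\tfrac12\|x_u-x_v\|^2+L\tau h_u\ge0.$$
As $\|x_u\|=M$, we conclude that $x_u\in\Sigma$. □

*Remark 3.1* This problem may also have solutions which are not regular. They can be removed if $S$ is only required to be continuous. Put $X=\{x_u:u\in E\}$ and
$$\tilde S(x)=\operatorname{conv}\Big(S(x)\cup\big\{\max\{0,1-\operatorname{dist}(x,X)\}\,x\big\}\Big).$$
The added point violates (1) at every $x\notin X\cup\{0\}$. Moreover $\tilde S=S$ on $X$, $\tilde S\supset S$ everywhere, and $\tilde S$ is constant on $B(0,R/2)$ for large $R$. The solution set is therefore exactly $X\cup\{0\}$, and all its points are regular with $r=R/2$.

We can now describe the transition at $\kappa=1/2$. We use two known results. A subset of $\mathbb R^d$ in which every angle is at most $\pi/2$ has at most $2^d$ points [6]. For $d\ge2$, there is a set of $2^{d-1}+1$ points of $\mathbb R^d$ in which every angle is less than $\pi/2$ [13].

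**Theorem 3.1**

(i) *If $\kappa<1/2$, a small subset of $\Sigma$ has at most one point.*

(ii) *If $\kappa=1/2$, a small subset of $\Sigma$ has at most $2^n$ points. For $n\ge3$, there is a problem with $\kappa=1/2$, $r=+\infty$ and at least $2^{n-2}+1$ regular solutions, in which $T$ is the identity and $S$ is continuous with polytopes as values.*

(iii) *For every $\kappa>1/2$ and $n\ge2$, there is a problem for which $\Sigma$ contains a Cantor set.*

*Proof* Assertion (i) is (3) with $N=1$. If $\kappa=1/2$, then (3) with $N=2$ says that every angle is at most $\pi/2$. This gives the upper bound in (ii).

For the example in (ii), take the set of [13] in $\mathbb R^{n-1}$ and multiply it by a small $\tau>0$. Lift it to the unit sphere by $u\mapsto(u,\sqrt{1-\|u\|^2})$, and call the result $X$. For $x,u\in X$, set
$$p_{x,u}=u+\tfrac12\|x-u\|^2x.$$
Then $p_{x,x}=x$ and $\langle x,p_{x,u}-x\rangle=0$. We claim that
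$$\|p_{x,u}-p_{x',u}\|\le\tfrac12\|x-x'\|^2,\qquad\forall x,x',u\in X.\tag{5}$$
Let $x\ne x'$, and write $a=\|x-u\|^2$, $b=\|x'-u\|^2$ and $c=\|x-x'\|^2$. Then (5) reads $(a-b)^2+abc\le c^2$. This is an equality if $u\in\{x,x'\}$. Otherwise, acuteness shows that $c^2-(a-b)^2$ is at least a positive multiple of $\tau^4$ for small $\tau$, whereas $abc=O(\tau^6)$. This proves the claim.

Choose continuous maps $P_u:\mathbb R^n\to\mathbb R^n$ with $P_u(x)=p_{x,u}$ for $x\in X$. Let $S(z)$ be the convex hull, over all $x,u\in X$, of the projections of $P_u(z)$ onto $\bar B(p_{x,u},\frac12\|z-x\|^2)$. The map $S$ is continuous, and (5) gives $S(x)=\operatorname{conv}\{p_{x,u}:u\in X\}$ for $x\in X$. Hence every $x\in X$ is a regular solution with $L=1/2$, $M=\mu=1$ and $r=+\infty$.

For (iii), let $0<\theta<1/2$ and $E=\{\sum_{k\ge0}\epsilon_k\theta^k:\epsilon_k\in\{0,1\}\}$. If two expansions first differ at index $k$, the distance between the two points lies between $(1-\frac\theta{1-\theta})\theta^k$ and $(1+\frac\theta{1-\theta})\theta^k$. The numbers $\theta^{2k}$ define an ultrametric on $E$. Thus $E$ has property $(P_Q)$ with $Q\to1$ as $\theta\to0$, and Proposition 3.1 applies. □

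Connected sets are harder to obtain. We recall that every nonempty relatively open subset of a continuum contains continua of arbitrarily small diameter [14, Chap. V]. The end of the next proof is a variant of the known fact that the line with the metric $|t-s|^{1/2}$ has no bi-Lipschitz embedding into the plane (see [15, Remark 10]).

**Theorem 3.2** *If $n\le3$, then $\Sigma$ contains no continuum, whatever the ratio $\kappa$.*

*Proof* Suppose that $E\subset\Sigma$ is a continuum. If $x,u\in E$ and $\|x-u\|<r$, then (2) at $u$ and (1) at $x$ give
$$\langle x^*,u-x\rangle\ge-L\|x^*\|\,\|u-x\|^2.\tag{6}$$
By strong monotonicity, $x^*$ vanishes for at most one $x\in E$. Cover the unit sphere by finitely many balls $B(e,1/4)$ with $\|e\|=1$. Let $E_e$ be the set of $x\in E$ with $x^*\ne0$ and $x^*/\|x^*\|\in B(e,1/4)$. Applying (6) in both orders, we get
$$|\langle e,u-x\rangle|\le\tfrac12\|u-x\|$$
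for $x,u\in E_e$ at distance less than $\min\{r,1/(4L)\}$. This inequality extends to the closure of $E_e$.

One of these finitely many closures has nonempty interior in $E$, so it contains a continuum of arbitrarily small diameter. On that continuum, the projection onto $e^\perp$ multiplies squared distances by a factor between $3/4$ and $1$. By Lemma 3.1, its image is a continuum $F\subset\mathbb R^2$ in which every chain satisfies
$$\|y_N-y_0\|^2\le Q\sum_{i=1}^N\|y_i-y_{i-1}\|^2,\qquad Q=8\kappa/3.\tag{7}$$

Assume first that $F$ has zero area. Fix $a\ne b$ in $F$. For small $\delta$, take a maximal $\delta$-separated subset of $F$ containing $a$ and $b$. It has $o(\delta^{-2})$ points, because the area of the $\delta$-neighbourhood of $F$ tends to zero. Since $F$ is connected, $a$ and $b$ are joined by a chain of distinct points of this subset with steps at most $2\delta$. The right side of (7) then tends to zero, which is impossible.

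Assume now that $F$ has positive area, and let $z$ be a Lebesgue density point of $F$. Fix an integer $N>9Q$ and a unit vector $v$. For small $\tau>0$, each ball $B(z+i\tau v/N,\tau/(4N))$, $0\le i\le N$, contains a point $y_i\in F$. Then (7) gives $\tau^2/4\le9Q\tau^2/(4N)$, again a contradiction. □

## 4 The Threshold for Arcs of Solutions

Let $\kappa_n$ be the infimum of the ratios of all problems in $\mathbb R^n$ for which $\Sigma$ contains a continuum. Theorem 3.2 says that $\kappa_n=+\infty$ for $n\le3$. A quantitative version of the volume argument of [6] gives a lower bound in every dimension.

**Proposition 4.1** *If $\Sigma\subset\mathbb R^n$ contains a continuum, then $\kappa\ge\frac12+\frac14\,9^{-n}$.*

*Proof* Take a small continuum $E\subset\Sigma$, of diameter $d$, and write $2\kappa=1+\varepsilon$. We have $\varepsilon\ge0$ by Theorem 3.1(i). Inequality (3) with $N=2$ gives
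$$\langle a-b,c-b\rangle\ge-\varepsilon d^2,\qquad\forall a,b,c\in E.\tag{8}$$
Let $N=3^n$ and suppose that $\varepsilon N^2<1/2$. By connectedness, there are $x_0,\dots,x_N\in E$ with $\|x_i-x_0\|=id/N$. Their mutual distances are at least $d/N$. Let $P$ be their convex hull and put $P_i=x_i+\frac13(P-x_i)\subset P$.

For $i\ne j$, consider the affine function
$$z\mapsto\langle z-x_i,x_j-x_i\rangle/\|x_j-x_i\|^2.$$
By (8), its values on $P$ lie in $]-\frac12,\frac32[$. It is therefore less than $1/2$ on $P_i$ and greater than $1/2$ on $P_j$. So the $3^n+1$ sets $P_i$ are pairwise disjoint. But in the affine hull of $P$, each of them has at least $3^{-n}$ times the volume of $P$. This contradiction proves that $\varepsilon\ge9^{-n}/2$. □

For the upper bound, we look for a metric of the form $w(t-s)$, where $w$ is a sum of terms $a\sin^2(\pi\nu t)$ with $a>0$. Each term is a squared distance along a circle and uses two coordinates. We thus need a subadditive $w$ with, on average, a bounded number of terms per dyadic scale.

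We start from the Fourier series
$$|\sin\pi t|=\sum_{k\ge1}c_k\sin^2(\pi kt),\qquad c_k=\frac8{\pi(4k^2-1)}.$$
Its sum is subadditive, but truncation destroys this property. We restore it with a sparse family of terms that couple two distant scales.

Set $q=2^{-1/100}$ and $\eta=2^{-220}$. Fix an integer $K\ge2$ such that $2\sum_{k>K}c_k\sqrt k\le\eta$. Define
$$\varphi(t)=\sum_{k=1}^Kc_k\sin^2(\pi kt),\qquad\psi_{ij}(t)=1-\cos^2(\pi2^it)\cos^2(\pi2^jt).$$
Let $\Pi$ be the set of triples $(\ell,i,j)$ such that $\ell\in\{1,2,4,8,\dots\}$, the integers $i,j\ge0$ are multiples of $\ell$, and $100\ell\le j-i\le200\ell$. Put
$$w(t)=\sum_{j\ge0}q^j\varphi(2^jt)+\eta\sum_{(\ell,i,j)\in\Pi}2^{-\ell}q^j\psi_{ij}(t).\tag{9}$$
Both series converge uniformly. The function $w$ is even and $w(0)=0$.

**Lemma 4.1** *For all $t,h\in\mathbb R$, one has $w(t+h)\le w(t)+w(h)$.*

*Proof* Fix $t$ and $h$. For a function $F$, write $DF=F(t)+F(h)-F(t+h)$. For $m\ge0$, put $s_m(x)=|\sin(\pi2^mx)|$ and $z_m=s_m(t)s_m(h)\in[0,1]$.

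*Step 1: the individual terms.* The addition formula and the inequality $1-|\cos X|\ge\frac12\sin^2X$ give
$$Ds_m\ge\tfrac12z_m\big(s_m(t)+s_m(h)\big)\ge z_m^2.$$
We also have $|\sin kX|\le k|\sin X|$ and
$$\sin^2X+\sin^2Y-\sin^2(X+Y)=-2\sin X\sin Y\cos(X+Y).$$
Hence $|D\sin^2(\pi k2^m\,\cdot)|\le2\min\{1,k^2z_m\}\le2\sqrt k\,z_m^{1/4}$. By the choice of $K$,
$$D\varphi(2^m\,\cdot)\ge z_m^2-\eta z_m^{1/4}.$$

Next, let $G=1-\psi_{ij}$. Since $|\cos^2(X+Y)-\cos^2X\cos^2Y|\le2|\sin X\sin Y|$, we obtain
$$D\psi_{ij}=\psi_{ij}(t)\psi_{ij}(h)+G(t+h)-G(t)G(h)\ge\psi_{ij}(t)\psi_{ij}(h)-2z_i-2z_j.$$
For a given $\ell$, an index $m$ occurs as $i$ or $j$ in at most $202$ triples, and in each of them $q^j\le q^m$. Moreover $\sum_\ell2^{-\ell}\le1$ and $z_m\le z_m^{1/4}$. Summing, we find
$$Dw\ge A_1+A_2-405\,\eta Z,\tag{10}$$
where
$$A_1=\sum_{m\ge0}q^mz_m^2,\qquad A_2=\eta\sum_{\Pi}2^{-\ell}q^j\psi_{ij}(t)\psi_{ij}(h),\qquad Z=\sum_{m\ge0}q^mz_m^{1/4}.$$

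*Step 2: the negative part.* Call an integer $a\ge0$ a *peak* of $x$ if $\operatorname{dist}(2^ax,\mathbb Z)\ge1/4$. Since $s_{m+1}\le2s_m$, every peak $a$ of $x$ satisfies
$$s_m(x)\ge2^{m-a-1/2},\qquad0\le m\le a.\tag{11}$$
If $m$ is not a peak, then $\operatorname{dist}(2^{m+1}x,\mathbb Z)=2\operatorname{dist}(2^mx,\mathbb Z)$. So, whenever $s_m(x)\ne0$, there is a first peak $a\ge m$, and $s_m(x)\le\frac\pi2\,2^{m-a}$.

Let $\mathcal P$ be the set of pairs $(a,b)$ in which $a$ is a peak of $t$ and $b$ is a peak of $h$. Write $a\wedge b=\min\{a,b\}$. If $z_m\ne0$, the first peaks $a,b\ge m$ satisfy $z_m\le4\cdot2^{2m-a-b}$, whence
$$q^mz_m^{1/4}\le\sqrt2\;q^{a\wedge b}\,2^{-|a-b|/4}\,2^{-0.49\,(a\wedge b-m)}.$$
As $\sqrt2/(1-2^{-0.49})<5$, it follows that
$$405\,\eta Z\le\sum_{(a,b)\in\mathcal P}W_{ab},\qquad W_{ab}:=2025\,\eta\,q^{a\wedge b}\,2^{-|a-b|/4}.\tag{12}$$

*Step 3: pairs with $|a-b|<100$.* For such a pair, (11) gives $z_{a\wedge b}\ge2^{-100}$. At most $199$ of these pairs have the same value of $a\wedge b$. Since $199\cdot2025\,\eta\le2^{-200}$, their total weight in (12) is at most $A_1$.

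*Step 4: pairs with $|a-b|\ge100$.* Choose the power of two $\ell$ for which $100\ell\le|a-b|<200\ell$. Round $a$ and $b$ down to multiples of $\ell$, and call the results $i<j$ in increasing order. Then $(\ell,i,j)\in\Pi$, and we assign $(a,b)$ to this triple.

Since $\psi_{ij}\ge\max\{s_i^2,s_j^2\}$, inequality (11) gives $\psi_{ij}(t)\psi_{ij}(h)\ge2^{-4\ell}$. At most $2\ell^2\le2^{2\ell}$ pairs are assigned to one triple. Divide the corresponding term of $A_2$ equally among them. Because $j\le\max\{a,b\}$ and $\ell\le|a-b|/100$, the pair $(a,b)$ receives at least
$$\eta\,2^{-7\ell}q^j\ \ge\ \eta\,q^{a\wedge b}\,2^{-0.08|a-b|}\ \ge\ 2^{17}\eta\,q^{a\wedge b}\,2^{-|a-b|/4}\ \ge\ W_{ab}.$$
The total weight of these pairs is therefore at most $A_2$.

Steps 3 and 4, together with (10) and (12), give $Dw\ge0$. □

It remains to fit this metric into finitely many coordinates. We use Assouad's idea [8] of letting distant scales share the same coordinates.

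**Proposition 4.2** *There are absolute constants $C,c>0$ such that, for every $d\ge3$, the space $\mathbb R^d$ contains an arc with property $(P_Q)$, where $Q=1+Ce^{-cd}$.*

*Proof* In this proof, $C$ denotes absolute constants which may change from line to line. We have
$$1-\cos^2X\cos^2Y=\tfrac12\sin^2X+\tfrac12\sin^2Y+\tfrac14\sin^2(X+Y)+\tfrac14\sin^2(Y-X).$$
Hence (9) is a sum of terms $a\sin^2(\pi\nu t)$ with $a>0$. The *level* of a term is its index $j$ in (9). At level $j$, the frequencies $\nu$ are at most $K2^j$, and the coefficients $a$ add up to at most $2q^j$.

Let $s\ne t$ in $[0,1/2]$, and let $m\ge0$ be the integer with $1/4<2^m|t-s|\le1/2$. The term $q^mc_1\sin^2(\pi2^m(t-s))$ shows that
$$w(t-s)\ge q^m/3.\tag{13}$$
Together with Lemma 4.1, this proves that $w(t-s)$ is a metric on $[0,1/2]$. The contribution of level $j$ to $w(t-s)$ is at most
$$Cq^j\min\{1,4^{j-m}\}\le Cq^mq^{|j-m|}.\tag{14}$$

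Fix an integer $J\ge1$ and discard the triples with $\ell>J$. The discarded coefficients of level $j$ add up to at most $C2^{-J}q^j$. As in (14), their total contribution to $w(t-s)$ is at most $C2^{-J}q^m$.

Split the levels into blocks $I_k=\{kJ,\dots,(k+1)J-1\}$, $k\ge0$. For $\ell\le J$, a block contains at most $2J/\ell$ multiples of $\ell$. Since $\ell$ runs over powers of two, the number of remaining terms in a block is at most
$$KJ+4\cdot101\sum_{\ell\le J}\frac{2J}\ell\le K'J,\qquad K':=K+1616.$$
Define $\Phi_k:\mathbb R\to\mathbb C^{K'J}$ by giving each remaining term $a\sin^2(\pi\nu t)$ of the block $I_k$ its own coordinate $\frac12\sqrt a\,e^{2\pi\mathrm i\nu t}$. Unused coordinates are zero. Put $\delta_k=\|\Phi_k(t)-\Phi_k(s)\|$ and $d_k=\operatorname{dist}(m,I_k)$. Then $\delta_k^2$ is exactly the contribution of these terms to $w(t-s)$, so that
$$\Big|\sum_k\delta_k^2-w(t-s)\Big|\le C2^{-J}q^m,\qquad\delta_k\le Cq^{m/2}q^{d_k/2}.\tag{15}$$

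Now set
$$\gamma=\Big(\sum_{k\text{ even}}\Phi_k,\ \sum_{k\text{ odd}}\Phi_k\Big):[0,1/2]\to\mathbb R^{4K'J}.$$
The series converge uniformly, so $\gamma$ is continuous. If $k\ne k'$ have the same parity, then $d_k+d_{k'}\ge J$. Each integer occurs at most twice among the $d_k$. Hence
$$\Big|\|\gamma(t)-\gamma(s)\|^2-\sum_k\delta_k^2\Big|\le\sum_{\substack{k\ne k'\\k\equiv k'\ (\mathrm{mod}\ 2)}}\delta_k\delta_{k'}\le Cq^mq^{J/4}\Big(\sum_kq^{d_k/4}\Big)^2\le Cq^mq^{J/4}.$$
Combining this with (13) and (15), we obtain, with $\varepsilon=Cq^{J/4}$,
$$(1-\varepsilon)\,w(t-s)\le\|\gamma(t)-\gamma(s)\|^2\le(1+\varepsilon)\,w(t-s).$$
If $\varepsilon\le1/2$, then $\gamma$ is injective, and its image is an arc with property $(P_{1+4\varepsilon})$. Taking $J=\lfloor d/(4K')\rfloor$ proves the assertion for all sufficiently large $d$.

By [8, Proposition 4.4], there are $Q_0<\infty$ and $\gamma_0:[0,1]\to\mathbb R^3$ such that $|t-s|\le\|\gamma_0(t)-\gamma_0(s)\|^2\le Q_0|t-s|$. This arc covers the finitely many remaining dimensions $d\ge3$, after enlarging $C$. □

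The main result follows.

**Theorem 4.1** *One has $\kappa_n=+\infty$ for $n\le3$. There are absolute constants $C,c>0$ such that*
$$\frac12+\frac14\,9^{-n}\le\kappa_n\le\frac12+Ce^{-cn},\qquad\forall n\ge4.$$
*More precisely, for $n\ge4$ and every $\kappa\ge\frac12+Ce^{-cn}$, there is a problem in $\mathbb R^n$ with ratio $\kappa$ and $r=+\infty$ which has an arc of regular solutions. In this problem, $T$ is the identity, and $S$ has nonempty compact convex values and an arbitrarily small Lipschitz constant for the Hausdorff distance.*

*Proof* The first assertion is Theorem 3.2, and the lower bound is Proposition 4.1. For the rest, apply Proposition 3.1 to the arc given by Proposition 4.2 with $d=n-1$, and adjust $C$. □

*Remark 4.1* Fix $\kappa\in\,]1/2,1[$ and let $n$ be large. In the problem just constructed, $T$ is bounded by $R+1$ on the unit ball around each point $\bar x$ of the arc, and $L(R+1)<1=\mu$ for large $R$. By Proposition 2.1, the error bound of [2] holds on $S(\bar x)\cap B(\bar x,1)$ for small $\beta$, with the same constant along the whole arc. Yet no point of the arc is an isolated solution. Consequently, no gap function can bound $\|x-\bar x\|$ for all fixed points $x$ of $S$ near $\bar x$.

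## 5 Conclusions

The Hölder error bound of [2] extends to the exponent $2$ when $LM<\mu$. It does not extend to smaller exponents or to ratios larger than one. At the exponent $2$, the regular solutions undergo an earlier transition. They are isolated from one another below the ratio $1/2$, and exponentially many of them can coexist at $1/2$. From dimension four on, they can fill an arc once the ratio exceeds $1/2$ by $e^{-\Theta(n)}$.

We made no attempt to optimize the constant $c$ in Theorem 4.1, and the value given by the proof is very small. The exact exponential rate of $\kappa_n-1/2$ remains open, as does the exact maximal number of regular solutions in Theorem 3.1(ii).
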